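\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Fro}[1]{\lVert #1 \rVert_F}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}

\title{Nearly Matched Generators for the Prolate Matrix:\\
A Sharp $N^{-3}$ Gap for the Double-Commutator Pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $N\times N$ prolate matrix $R$ of bandwidth $W$ commutes with a tridiagonal matrix $T$ found by Slepian. Thornton showed that minimizing $\Fro{[R,A]}/\Fro{A}$ over real symmetric tridiagonal $A$ recovers $T$, up to scale and shift, and bounded the sensitivity of this recovery in terms of a spectral gap $\lambda_3$ that was only evaluated numerically. We determine the gap. For $N$ above an absolute constant and $N\sin2\pi W\ge1$, it is within absolute constant factors of $N^{-3}\sin^2 2\pi W$. As $N\sin2\pi W\to\infty$, each rescaled low eigenvalue of the problem is asymptotic to a min--max value of an explicit quadratic form on $[0,1]$. For fixed $W$ we then find the exact thresholds at which the method recovers $T$ as $N\to\infty$. It tolerates every covariance error of operator norm $\varepsilon$ if and only if $\varepsilon=o(N^{-3/2})$. From the sample covariance of $L\ge N$ independent Gaussian observations it is consistent if and only if $L/N^4\to\infty$. When $L\asymp N^4$ the computed transform is inconsistent as well. In the other direction, the method recovers every discrete prolate spheroidal sequence when $\varepsilon=o(N^{-7/2})$, although direct diagonalization can fail under exponentially small errors.
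\end{abstract}

\section{Introduction}\label{sec:intro}

The discrete prolate spheroidal sequences form the Karhunen--Lo\`eve basis of $N$ consecutive samples of band-limited white noise. The covariance is the prolate matrix
\[
R_{mn}=\frac{\sin 2\pi W(m-n)}{\pi(m-n)},\qquad R_{mm}=2W,\qquad 0<W<\tfrac12 .
\]
Its leading eigenvalues are exponentially close to one another, so diagonalizing $R$ is an ill-conditioned way to find the basis. Slepian~\cite{slepian} gave a tridiagonal matrix $T$ that commutes with $R$, and the sequences are normally computed from $T$.

Thornton~\cite{thornton} showed that $T$ can be found from $R$ without knowing it in advance. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the double-commutator pencil over the space $\cT$ of real symmetric tridiagonal matrices, that is, the min--max values of
\begin{equation}\label{eq:quotient}
\frac{\Fro{[R,A]}^2}{\Fro{A}^2},\qquad A\in\cT\setminus\{0\}.
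\end{equation}
The kernel is $\spn\{I,T\}$, so $0=\lambda_1=\lambda_2<\lambda_3$ \cite[Theorems~12.2 and~12.3]{thornton}. The stability theory of that paper depends on the size of $\lambda_3$, for which it reports one value, about $5\times10^{-6}$ at $N=48$ and $W=0.1$. The uniqueness proof expands a commuting matrix in the eigenbasis of $R$, and it gives no useful bound when eigenvalues are exponentially close. It therefore leaves undecided whether the pencil removes the exponential ill-conditioning or inherits it.

We show that the pencil removes it, and we determine the polynomial cost that remains. The gap has order $N^{-3}$ for fixed $W$. The lower bound uses no eigenvectors of $R$. Multiplying the commutator entrywise by a cubic in $m-n$ produces a matrix of rank at most twelve, and a finite-dimensional argument then forces a nearly commuting matrix to be near $\spn\{I,T\}$ (Section~\ref{sec:gap}). The matrices that come closest to commuting are obtained by changing the parabolic profile of $T$ (Section~\ref{sec:limit}). Sampling noise favours one such change over $T$ itself, which gives a lower bound of order $N^4$ on the number of observations the pencil needs (Section~\ref{sec:samples}).

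\subsection{Scope and contributions}

The identity $[R,T]=0$ and the exact description of the kernel are known. The results below concern approximate commutation. Write $s=\sin2\pi W$.

\begin{enumerate}
\item \emph{The order of the gap.} For $N$ above an absolute constant and $Ns\ge1$, we prove $\lambda_3\asymp s^2/N^3$ with absolute constants (Theorem~\ref{thm:gap}). This includes the regime in which $NW\ge1$ is held fixed, where the gap has order $N^{-5}$. Over matrices with $2w+1$ diagonals, for fixed $w$ and $W$, the gap is $O(N^{-2w-1})$ (Proposition~\ref{prop:wide}).

\item \emph{The limiting spectrum.} If $Ns\to\infty$ and $\cos2\pi W$ converges, then $N^3\lambda_j/s^2$ converges for each fixed $j$, and we identify the limit (Theorem~\ref{thm:limit}).

\item \emph{Sharp thresholds for the generator.} For fixed $W$, the pencil recovers $T$ under all errors of norm $\varepsilon$ exactly when $\varepsilon=o(N^{-3/2})$. It does so from $L\ge N$ Gaussian observations exactly when $L/N^4\to\infty$ (Theorem~\ref{thm:samples} and Corollary~\ref{cor:threshold}). Even with the true gap inserted, the hypothesis of \cite[Theorem~9.1]{thornton} requires $\varepsilon\lesssim N^{-3}$, or $L\gtrsim N^7$. That guarantee can thus be improved to $N^{-3/2}$ and $N^4$, and no further.

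\item \emph{Consequences for the transform.} For fixed $W$, all $N$ prolate sequences are recovered with error $O(N^{7/2}\varepsilon)$ when that quantity is small (Corollary~\ref{cor:dpss}). With $L\asymp N^4$ Gaussian observations their mean squared error stays bounded away from zero (Theorem~\ref{thm:samples}).
\end{enumerate}

The statistical lower bounds apply to the pencil of~\cite{thornton}. We do not claim them for every estimator.

\subsection{Related work}

\emph{Exact commutation.} Gr\"unbaum~\cite{grunbaum} studied which Toeplitz matrices commute with a tridiagonal matrix, and the algebraic Heun operator~\cite{gvz} explains many such pairs. These results, like the uniqueness theorem of~\cite{thornton}, concern commutators that vanish. We know of no earlier estimate of the dependence of $\lambda_3$ on $N$.

\emph{Hamiltonian reconstruction.} The numerator of~\eqref{eq:quotient} also occurs in Qi and Ranard's reconstruction of a local Hamiltonian from a state~\cite{qiranard}. They note that the least nonzero eigenvalue controls the sensitivity, and that slowly modulated energy densities produce small eigenvalues. The trial matrices of Lemma~\ref{lem:profile} follow that idea. The prolate matrix is itself the correlation matrix of an interval in a free-fermion chain~\cite{eislerpeschel}.

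\emph{Displacement structure.} Clearing denominators to expose low rank goes back to the theory of displacement rank~\cite{kkm}. It has recently been used for eigenvalue bounds on multiband prolate matrices~\cite{ghm}. Here it is applied to a commutator with an unknown matrix.

\emph{Perturbation theory.} Working with singular values of $A\mapsto[R,A]$, so that errors are divided by $\sqrt{\lambda_3}$ and not by $\lambda_3$, is the standard device of Wedin~\cite{wedin}.

\section{The Commutator with a Tridiagonal Matrix}\label{sec:setup}

Put $\theta=2\pi W$, $s=\sin\theta$ and $c=\cos\theta$. Indices $m,n$ run over $1,\ldots,N$, and
\[
k=m-n,\qquad \xi_m=m-\tfrac{N+1}2,\qquad x_m=\frac{m-\frac12}{N}.
\]
Thus $R_{mn}=r(k)$, where $\pi k\,r(k)=\sin\theta k$ for every integer $k$, and $0\preceq R\preceq I$. We write $\|\cdot\|$ for the Euclidean norm of a sequence, $\|\cdot\|_2$ for the operator norm, and $A^\circ$ for the traceless part of $A$. The traceless elements of $\cT$ form the space $\cT_0$.

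A matrix $A\in\cT$ has entries $A_{mm}=a_m$ and $A_{m,m+1}=b_m$, with the convention $b_0=b_N=0$. Slepian's matrix $T$ has $a_m=c\,\xi_m^2$ and $b_m=m(N-m)/2$. To each $A$ we attach the sequences
\begin{equation}\label{eq:uv}
u_m=a_m+e^{i\theta}b_m+e^{-i\theta}b_{m-1},\qquad v_m=e^{i\theta}b_m-e^{-i\theta}b_{m-1}.
\end{equation}
Note that $\Im u_m=s(b_m-b_{m-1})$, that $u(I)=1$, and that $u(T)=c(N^2-1)/4-is\xi$.

\begin{lemma}[Clearing denominators]\label{lem:clear}
Let $C=[A,R]$ and $\Phi_{mn}=\Im\bigl[e^{i\theta k}(u_mk^2-v_mk-a_m)\bigr]$. Then
\begin{equation}\label{eq:clear}
\pi(k^3-k)\,C_{mn}=\Phi_{mn}+\Phi_{nm}.
\end{equation}
\end{lemma}

\begin{proof}
We have $(AR)_{mn}=a_mr(k)+b_mr(k+1)+b_{m-1}r(k-1)$. Multiplication by $\pi(k^3-k)$ gives
\[
a_m(k^2-1)\sin\theta k+b_m(k^2-k)\sin\theta(k+1)+b_{m-1}(k^2+k)\sin\theta(k-1)=\Phi_{mn}.
\]
Now use $C=AR-(AR)^\top$ and the oddness of $k^3-k$.
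\end{proof}

The next lemma is a standard inequality of Ingham type. For a polynomial $f(m)$, let $|f|_N$ be the Euclidean norm of its coefficients in powers of $m/N$.

\begin{lemma}[Separated frequencies]\label{lem:riesz}
Let $N$ exceed an absolute constant. Take at most three frequencies $\omega_j$ whose mutual distances modulo $2\pi$ are at least $1/N$, and complex polynomials $f_j$ of degree at most three. Then, with absolute constants,
\[
\Bigl\|\sum_je^{i\omega_jm}f_j(m)\Bigr\|\asymp\sqrt N\sum_j|f_j|_N .
\]
\end{lemma}

\begin{proof}
The upper bound is immediate. If the lower bound fails, take counterexamples with $N\to\infty$, with $\sum_j|f_j|_N=1$, and with left side $o(\sqrt N)$. Pass to a subsequence along which the coefficients converge and $N$ times each mutual distance converges in $[1,\infty]$. Group together the frequencies for which this limit is finite.

By summation by parts, inner products between different groups are $o(N)$. Within a group, $\omega_j=\omega+\tau_j/N$ modulo $2\pi$, where the $\tau_j$ have distinct limits. Hence $N^{-1}$ times the squared left side tends to a sum of integrals $\int_0^1|\sum_je^{i\tau_jx}p_j(x)|^2dx$, with polynomials $p_j$ not all zero. Exponential polynomials with distinct frequencies are linearly independent, so this sum is positive, a contradiction.
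\end{proof}

A \emph{smooth profile} is a real function $\beta\in C^\infty[0,1]$ with $\beta(0)=\beta(1)=0$. It defines $A_\beta\in\cT$ by
\[
b_m=\beta(m/N),\qquad a_m=-2c\,\beta(x_m).
\]
The parabola $\beta_0(x)=x(1-x)$ gives $A_{\beta_0}=2T/N^2-cI/2$. For $\beta\in H^1(0,1)$ define
\begin{gather*}
K_\beta(x,y)=\frac{\beta'(x)+\beta'(y)}{x-y}-2\,\frac{\beta(x)-\beta(y)}{(x-y)^2},\\
\cQ(\beta)=\int_0^1\!\!\int_0^1K_\beta^2\,dx\,dy,\qquad
\cB_c(\beta)=(2+4c^2)\int_0^1\beta^2-4c^2\Bigl(\int_0^1\beta\Bigr)^2 .
\end{gather*}
The kernel $K_\beta$ vanishes for quadratic $\beta$, and $\cB_c(\beta)\ge2\int\beta^2$.

\begin{lemma}[Smooth profiles]\label{lem:profile}
For a smooth profile $\beta$, uniformly in $\theta$, $m$ and $n$,
\[
\pi N^2[A_\beta,R]_{mn}=s\cos(\theta k)\,K_\beta(x_m,x_n)+O_\beta(N^{-1}),\qquad
\Fro{A_\beta^\circ}^2=N\cB_c(\beta)+O_\beta(1).
\]
Consequently $\Fro{[A_\beta,R]}\lesssim_\beta s/N$ when $Ns\ge1$, and $\pi^2N^2\Fro{[A_\beta,R]}^2/s^2\to\cQ(\beta)/2$ when $Ns\to\infty$. These statements hold uniformly on bounded subsets of any finite-dimensional space of smooth profiles.
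\end{lemma}

\begin{proof}
For any $A\in\cT$,
\[
[A,R]_{mn}=(a_m-a_n)r(k)+(b_m-b_{n-1})r(k+1)+(b_{m-1}-b_n)r(k-1).
\]
The divided difference $F(x,y)=(\beta(x)-\beta(y))/(x-y)$ is smooth on $[0,1]^2$, and $(\partial_x-\partial_y)F=K_\beta$. Write $F_0=F(x_m,x_n)$ and $F_\pm=F(x_m\pm\frac1{2N},x_n\mp\frac1{2N})$. Then
\begin{align*}
\pi N[A_\beta,R]_{mn}&=-2cF_0\sin\theta k+F_+\sin\theta(k+1)+F_-\sin\theta(k-1)\\
&=c\sin(\theta k)(F_++F_--2F_0)+s\cos(\theta k)(F_+-F_-).
\end{align*}
Taylor's theorem gives the first formula, and the second is a Riemann sum. For the limit, write $\cos^2\theta k=(1+\cos2\theta k)/2$. Summation by parts shows that the average of the oscillating term against $K_\beta^2$ is $O(1/(Ns))$.
\end{proof}

\section{Quantitative Uniqueness of Slepian's Generator}\label{sec:gap}

Implied constants in the next two theorems are absolute.

\begin{theorem}[Nearly commuting matrices]\label{thm:rigid}
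There is an absolute $N_0$ with the following property. Let $N\ge N_0$, $Ns\ge1$, $A\in\cT$ and $\eta=\Fro{[A,R]}$. Then there are real $\alpha,\gamma$ such that $A'=A-\alpha I-\gamma T$ satisfies
\begin{equation}\label{eq:rigid}
\|u(A')\|\lesssim N^{1/2}\eta,\qquad \|A'\|_2\lesssim\frac{N\eta}{s},\qquad \Fro{A'}\lesssim\frac{N^{3/2}\eta}{s}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=N^{1/2}\eta$ and $\zeta_m=e^{-2i\theta m}$. We will use that $2\theta$ has distance at least $2s\ge2/N$ from $2\pi\mathbb Z$.

\emph{Step 1: reduction to finitely many parameters.} Let $V\subset\mathbb R^N$ consist of the sequences $\Im[e^{-i\theta n}f(n)]$, with $f$ a complex polynomial of degree at most two. Let $\Pi$ be the orthogonal projection onto $V$. Every row of $\Phi$ lies in $V$, so $\Phi\Pi=\Phi$ and $(I-\Pi)\Phi^\top=0$. Set $G=\Phi+\Phi^\top$ and $\Psi=\frac12\Pi(\Phi-\Phi^\top)\Pi$. Then
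\[
\Phi-\Psi=(I-\Pi)G\Pi+\tfrac12\Pi G\Pi ,
\]
so $\Fro{\Phi-\Psi}\le\Fro G\le\pi N^3\eta$ by~\eqref{eq:clear}.

The matrix $\Psi$ lies in $V\otimes V$. The product formulas for sines and cosines therefore give
\[
\Psi_{mn}=\Im\bigl[e^{i\theta(m-n)}P(m,n)+e^{-i\theta(m+n)}Q(m,n)\bigr]
\]
for complex polynomials $P,Q$ of degree at most two in each variable. Since $\Psi=(\Psi-\Psi^\top)/2$, we may choose them so that $P(n,m)=\overline{P(m,n)}$ and $Q(n,m)=-Q(m,n)$. An antisymmetric polynomial of these degrees has the form $(m-n)\bigl(q_0+q_1\frac{m+n}2+q_2mn\bigr)$. Hence
\begin{equation}\label{eq:anti}
Q(m,m-k)=k\,q(m)-\tfrac12k^2q'(m),\qquad q(m)=q_0+q_1m+q_2m^2 .
\end{equation}

Write $P(m,m-k)=P_0(m)+P_1(m)k+P_2(m)k^2$, so that $\deg P_1\le3$ and $\deg P_2\le2$. We need two identities:
\begin{equation}\label{eq:Pfacts}
\Im P_2\ \text{is affine},\qquad (\Re P_1)''=-6(\Re P_2)' .
\end{equation}
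The first is~\eqref{eq:anti} applied to the antisymmetric polynomial $\Im P$. For the second, write $\Re P=\sum p_{ij}m^in^j$ with $p_{ij}=p_{ji}$. Then $\Re P_2=p_{02}+p_{12}m+p_{22}m^2$, while $\Re P_1$ equals $-2p_{22}m^3-3p_{12}m^2$ plus an affine function.

Row $m$ of $\Phi-\Psi$ is $\Im[e^{i\theta k}g(k)]$ for a quadratic $g$. Apply Lemma~\ref{lem:riesz} in the variable $n$, with frequencies $\pm\theta$. The change of variable from $n/N$ to $k/N$ changes coefficient norms by a bounded factor. The coefficient of $k^j$ in $g$ is therefore at most a constant times $N^{-j-1/2}$ times the norm of the row. Squaring and summing over $m$ gives
\begin{equation}\label{eq:uvapprox}
\|u-P_2+\tfrac12\zeta q'\|\lesssim\delta,\qquad \|v+P_1+\zeta q\|\lesssim N\delta .
\end{equation}

\emph{Step 2: the oscillating part is small.} From $v_m=2isb_m+e^{-i\theta}(b_m-b_{m-1})$ and $b_0=0$ we get $v=\mathcal Su$, where
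\[
(\mathcal Sy)_m=2i\sum_{j\le m}\Im y_j+\frac{e^{-i\theta}}{s}\Im y_m .
\]
This real-linear map has norm at most $2N+1/s\le3N$. By~\eqref{eq:Pfacts}, $\mathcal SP_2$ is a polynomial of degree at most two. Also
\[
\sum_{j=1}^m\zeta_jq'(j)=\zeta_mh(m)-h(0),\qquad h=\frac{q'}{1-e^{2i\theta}}-\frac{e^{2i\theta}q''}{(1-e^{2i\theta})^2},
\]
and $|1-e^{2i\theta}|=2s$. Write $q=\kappa_0+\kappa_1x+\kappa_2x^2$ with $x=m/N$. It follows that $\mathcal S(\zeta q'/2)$ is a constant plus $\zeta g^++\bar\zeta g^-$, where $g^\pm=g_0^\pm+g_1^\pm x$ and
\begin{equation}\label{eq:tri}
|g_1^\pm|\lesssim\frac{|\kappa_2|}{Ns},\qquad |g_0^\pm|\lesssim\frac{|\kappa_1|+|\kappa_2|}{Ns}.
\end{equation}
Apply $\mathcal S$ to the first estimate in~\eqref{eq:uvapprox} and compare with the second. For some polynomial $f$ of degree at most three,
\begin{equation}\label{eq:three}
\|f+\zeta(q-g^+)-\bar\zeta g^-\|\lesssim N\delta .
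\end{equation}

We claim that $|q|_N\lesssim N^{1/2}\delta$. Lemma~\ref{lem:riesz} with frequencies $0$ and $-2\theta$, together with~\eqref{eq:tri}, gives $|q|_N\lesssim N^{1/2}\delta+|q|_N/(Ns)$. This proves the claim when $Ns\ge C_0$, for a large absolute $C_0$.

If $1\le Ns<C_0$, then $s<1/2$ once $N_0\ge2C_0$. All three frequencies $0,\pm2\theta$ then have mutual distances at least $2/N$. Lemma~\ref{lem:riesz} and~\eqref{eq:three} give $|q-g^+|_N\lesssim N^{1/2}\delta$. The quadratic coefficient bounds $\kappa_2$. Using~\eqref{eq:tri}, the linear coefficient then bounds $\kappa_1$, and the constant coefficient bounds $\kappa_0$. This proves the claim.

Thus $\|q\|\lesssim N\delta$ and $\|q'\|\lesssim\delta$, and~\eqref{eq:uvapprox} becomes
\begin{equation}\label{eq:clean}
\|u-P_2\|\lesssim\delta,\qquad\|v+P_1\|\lesssim N\delta .
\end{equation}

\emph{Step 3: identification of the polynomial part.} Write $\Im P_2=\gamma_0-\gamma s\xi$. We have $\sum_m\Im u_m=s(b_N-b_0)=0$ and $\sum_m\xi_m=0$. Hence~\eqref{eq:clean} gives $\sqrt N|\gamma_0|\lesssim\delta$, and so $\|\Im u+\gamma s\xi\|\lesssim\delta$.

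Next, $\Re v=(c/s)\Im u$. By~\eqref{eq:clean}, the cubic $\Re P_1+(c/s)\Im P_2$ has norm $O(N\delta)$. By Lemma~\ref{lem:riesz} with one frequency, its second derivative has norm $O(\delta/N)$. This second derivative is $-6(\Re P_2)'$ by~\eqref{eq:Pfacts}. So $\Re P_2$, and with it $\Re u$, is within $O(\delta)$ of a constant. The formulas for $u(I)$ and $u(T)$ now give $\|u(A')\|\lesssim\delta$ for a suitable $\alpha$.

Finally, let $(a',b')$ be the entries of $A'$ and put $u'=u(A')$. Then
\[
|b'_m|=\frac1s\Bigl|\sum_{j\le m}\Im u'_j\Bigr|\lesssim\frac{\sqrt N\delta}{s},\qquad a'_m=\Re u'_m-c(b'_m+b'_{m-1}).
\]
Every entry of the tridiagonal matrix $A'$ is therefore $O(N\eta/s)$, which gives the other two bounds.
\end{proof}

\begin{theorem}[Order of the gap]\label{thm:gap}
For $N$ above an absolute constant and $N\sin2\pi W\ge1$,
\[
\lambda_3\asymp\frac{\sin^22\pi W}{N^3}.
\]
\end{theorem}

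\begin{proof}
If $A$ is orthogonal to $I$ and $T$, then $\Fro A\le\Fro{A'}$, so~\eqref{eq:rigid} gives the lower bound. For the upper bound, fix a two-dimensional space of smooth profiles. The matrices $\alpha I+A_\beta^\circ$ form a three-dimensional space. By Lemma~\ref{lem:profile}, the quotient~\eqref{eq:quotient} is $O(s^2/N^3)$ on it.
\end{proof}

Enlarging the candidate space makes the conditioning worse. Among the real symmetric matrices with $2w+1$ diagonals, $I,T,\ldots,T^w$ are null vectors, so the relevant eigenvalue has index $w+2$.

\begin{proposition}[Wider candidate spaces]\label{prop:wide}
Fix $w\ge1$ and $W$. Over the real symmetric matrices with $2w+1$ diagonals, the $(w+2)$th pencil eigenvalue is $O(N^{-2w-1})$.
\end{proposition}

\begin{proof}
On $\ell^2(\mathbb Z)$ let $\Delta$ have symbol $\cos\phi-c$, and let $\mathcal P$ project onto the band $|\phi|\le\theta$. Let $\beta$ range over a fixed $(w+2)$-dimensional subspace of $C_c^\infty(0,1)$. Put $d_m=\beta(m/N)$, $D=\operatorname{diag}(d)$ and $A=\Delta^wD+D\Delta^w$. For large $N$, the matrix $A$ is supported in $\{1,\ldots,N\}^2$, so $[A,R]$ is a compression of $[A,\mathcal P]$. Its outer diagonal gives $\Fro A^2\gtrsim N\int\beta^2$.

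Up to a constant, the Fourier kernel of $A$ is $\hat d(\omega)[(\cos\phi-c)^w+(\cos\psi-c)^w]$, where $\omega=\phi-\psi$ is reduced to $[-\pi,\pi]$. The commutator retains the pairs $(\phi,\psi)$ with exactly one member in the band. A band edge lies between such a pair, so the bracket is $O(|\omega|^w)$. For given $\omega$ these pairs have measure at most $2|\omega|$. Hence
\[
\Fro{[A,R]}^2\lesssim\int|\omega|^{2w+1}|\hat d(\omega)|^2d\omega\lesssim N^{-2w}\int\beta^2 .
\]
The last step is Cauchy--Schwarz between the bounds $\int|\omega|^{2j}|\hat d|^2\lesssim N^{1-2j}\int\beta^2$ for $j=w$ and $j=w+1$. These follow from Parseval's identity for the $j$th differences of $d$.
\end{proof}

\section{The Limiting Spectrum of the Pencil}\label{sec:limit}

Let $\mathcal D=\{\beta\in H_0^1(0,1):\cQ(\beta)<\infty\}$. For $j\ge2$ put
\[
\Lambda_j(c)=\inf_{\substack{\mathcal F\subset\mathcal D\\ \dim\mathcal F=j-1}}\ \max_{0\ne\beta\in\mathcal F}\frac{\cQ(\beta)}{\cB_c(\beta)} .
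\]
In this section $W$ may depend on $N$. We assume $Ns\to\infty$ and $c\to c_*\in[-1,1]$.

\begin{lemma}[Compactness of nearly commuting matrices]\label{lem:compact}
Let $A_N\in\cT_0$ satisfy $\Fro{A_N}^2=O(N)$ and $\Fro{[A_N,R]}=O(s/N)$. Let $\beta_N$ be the piecewise linear function with $\beta_N(m/N)=b_m$. Then $\beta_N$ is bounded in $H_0^1(0,1)$, so it has uniformly convergent subsequences. If $\beta_N\to\beta$ uniformly, then
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] $a_m+2c_*\bigl(\beta(x_m)-\int\beta\bigr)\to0$ uniformly in $m$, and $\Fro{A_N}^2/N\to\cB_{c_*}(\beta)$;
\item[(ii)] $\liminf\pi^2N^2\Fro{[A_N,R]}^2/s^2\ge\cQ(\beta)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Theorem~\ref{thm:rigid} gives $A_N=\alpha I+\gamma T+A'$ with $\|u(A')\|=O(sN^{-1/2})$ and $\|A'\|_2=O(1)$. Comparing off-diagonal entries shows $\gamma=O(N^{-2})$, so $\|\gamma s\xi\|=O(sN^{-1/2})$. Subtract a multiple of $I$, which changes neither $b$ nor the commutator, so that $\|u\|=O(sN^{-1/2})$.

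The sequence $U=Nu/s$ is then bounded in mean square, and $\Im U_m=\beta_N'(x_m)$. This is the $H^1$ bound. Moreover $a_m=\Re u_m-2c\beta_N(x_m)$ with $\max|u_m|\to0$. Restoring trace zero gives (i).

For (ii), keep the shifted matrix, whose diagonal is bounded. Let $\varphi$ be a real smooth function with compact support in $(0,1)^2$ away from the diagonal, and put $\varphi_{mn}=\varphi(x_m,x_n)$. By~\eqref{eq:clear}, the commutator $C=[A_N,R]$ satisfies
\[
\pi(k^3-k)C_{mn}=\Im\Bigl[e^{i\theta k}\bigl((u_m-\bar u_n)k^2-(v_m+\bar v_n)k-(a_m-a_n)\bigr)\Bigr].
\]
Also $v_m/s=2i\beta_N(x_m)+c\Im U_m/(Ns)$. On the support of $\varphi$ we have $|k|\gtrsim N$. There, up to an error tending to zero in mean square,
\[
\frac{\pi N^2}{s}C_{mn}=\Im\bigl[e^{i\theta k}X_{mn}\bigr],\qquad
X_{mn}=\frac{U_m-\bar U_n}{x_m-x_n}-2i\,\frac{\beta_N(x_m)-\beta_N(x_n)}{(x_m-x_n)^2}.
\]
Multiply by $\varphi_{mn}\cos\theta k$ and average, using
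\[
\cos(\theta k)\Im[e^{i\theta k}X]=\tfrac12\Im X+\tfrac12\Im[e^{2i\theta k}X].
\]
Since $\Im X_{mn}=K_{\beta_N}(x_m,x_n)$ and $\beta_N'\to\beta'$ weakly in $L^2$, the first term contributes $\frac12\iint\varphi K_\beta$ in the limit. Each summand of $\varphi X$ is a smooth function of $(x_m,x_n)$ times a sequence in one index that is bounded in mean square. Summation by parts in the other index bounds the second term by $O(1/(Ns))$.

Likewise $N^{-2}\sum\varphi_{mn}^2\cos^2\theta k\to\frac12\iint\varphi^2$. Apply $y^2\ge2yz-z^2$ with $y=\pi N^2C_{mn}/s$ and $z=\varphi_{mn}\cos\theta k$. This gives
\[
\liminf\frac{\pi^2N^2}{s^2}\Fro C^2\ge\iint\varphi K_\beta-\frac12\iint\varphi^2 .
\]
The supremum over $\varphi$ is $\cQ(\beta)/2$.
\end{proof}

\begin{theorem}[Limit of the low eigenvalues]\label{thm:limit}
If $Ns\to\infty$ and $c\to c_*$, then for each fixed $j\ge2$,
\[
\frac{N^3\lambda_j}{s^2}\longrightarrow\frac{\Lambda_j(c_*)}{2\pi^2}.
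\]
Moreover $\Lambda_2(c_*)=0$ and $0<\Lambda_3(c_*)\le70/(1+2c_*^2)$.
\end{theorem}

\begin{proof}
Smooth profiles are dense in $\mathcal D$ for the norm $\|\beta\|_{L^2}+\cQ(\beta)^{1/2}$. To see this, compose $\beta$ with the contraction of ratio $\rho<1$ about $1/2$. The result is defined on a neighbourhood of $[0,1]$, and its kernel is $\rho^2$ times the corresponding dilation of $K_\beta$. Now mollify, noting that $\beta\mapsto K_\beta$ commutes with translations. By continuity of dilations and translations in $L^2$, we obtain smooth functions that converge uniformly to $\beta$ and whose kernels converge in $L^2$. Subtracting an affine function that tends to zero restores the boundary values without changing the kernel.

We may therefore compute $\Lambda_j$ on spaces of smooth profiles. Lemma~\ref{lem:profile} and the min--max principle give $\limsup N^3\lambda_j/s^2\le\Lambda_j(c_*)/(2\pi^2)$.

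Conversely, choose orthogonal traceless eigenvectors for $\lambda_2,\ldots,\lambda_j$, each of squared norm $N$. Lemma~\ref{lem:compact} applies to them. Pass to a subsequence that attains the lower limit of $N^3\lambda_j/s^2$ and along which all their profiles converge. Apply (i) to each fixed linear combination: the limiting profiles are orthonormal for $\cB_{c_*}$. By (ii), the quotient $\cQ/\cB_{c_*}$ is at most $2\pi^2\liminf N^3\lambda_j/s^2$ on their span. This proves the convergence.

We have $\Lambda_2=0$ because $K_{\beta_0}=0$, and $\Lambda_3>0$ by Theorem~\ref{thm:gap}. The cubic $\beta_1=x(1-x)(1-2x)$ has $K_{\beta_1}=2(x-y)$, so $\cQ(\beta_1)=2/3$. It has mean zero, is $\cB_{c_*}$-orthogonal to $\beta_0$, and satisfies $\int\beta_1^2=1/210$. The trial space $\spn\{\beta_0,\beta_1\}$ gives the stated upper bound.
\end{proof}

\begin{remark}[Meaning of the limit form]
The kernel $K_\beta/2$ is the first variation of the Cauchy kernel $\sqrt{f'(x)f'(y)}/(f(x)-f(y))$ at the identity, in the direction $f(x)=x+t\beta(x)$. It vanishes for infinitesimal M\"obius maps, and $\beta_0$ spans those that fix both endpoints. Thus $\cQ$ is an interval analogue of the Weil--Petersson form on vector fields~\cite{nag}.
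\end{remark}

\paragraph{Numerical comparison.} The cubic trial profile gives the asymptotic bound
\[
\lambda_3\le(1+o(1))\frac{35\,s^2}{\pi^2(1+2c^2)N^3}.
\]
At $N=48$ and $W=0.1$ the main term equals $4.8\times10^{-6}$. The value computed in \cite[Section~12.2]{thornton} is about $5\times10^{-6}$.

\section{Recovery from a Perturbed Covariance}\label{sec:noise}

From now on $W$ is fixed, $N$ is large, and constants may depend on $W$. Given a real symmetric estimate $\widehat R=R+E$, the pencil returns a minimizer $\widehat A$ of $\Fro{[\widehat R,A]}$ over unit $A\in\cT_0$. The identity is removed because it commutes with every estimate. The target is $T_0=T^\circ/\Fro{T^\circ}$, up to sign. All statements hold for every choice of minimizer.

\begin{theorem}[Stability of the generator]\label{thm:noise}
If $\|E\|_2\le\varepsilon$, then $\Fro{[R,\widehat A]}\le4\varepsilon$ and $\sin\angle(\widehat A,T_0)\lesssim N^{3/2}\varepsilon$.
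\end{theorem}

\begin{proof}
For unit $A$ we have $\Fro{[E,A]}\le2\varepsilon$. Hence
\[
\Fro{[R,\widehat A]}\le\Fro{[\widehat R,\widehat A]}+2\varepsilon\le\Fro{[\widehat R,T_0]}+2\varepsilon\le4\varepsilon .
\]
Apply Theorem~\ref{thm:rigid} and take traceless parts.
\end{proof}

To pass from the generator to its eigenvectors we need a lower bound on the eigenvalue spacing of $T$. A crude one suffices, and an energy identity of Sonin type provides it.

\begin{lemma}[Spacing of Slepian's eigenvalues]\label{lem:spacing}
Any two eigenvalues of $T$ differ by at least a positive constant depending only on $W$.
\end{lemma}

\begin{proof}
Let $z$ be a unit eigenvector with eigenvalue $\mu$, and put $\nu=\mu-c(N^2-1)/4=O(N^2)$. With $b_m=m(N-m)/2$, the eigenvalue equation reads
\[
b_m(z_{m+1}-cz_m)+b_{m-1}(z_{m-1}-cz_m)=\nu z_m .
\]
Define $J_m=b_m^2(z_m^2+z_{m+1}^2-2cz_mz_{m+1})-\nu b_mz_mz_{m+1}$, so that $J_N=0$. Multiply the equation by the difference of the two terms on its left, and use $b_m-b_{m-1}=-\xi_m$. This gives
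\begin{align*}
J_{m-1}-J_m&=\xi_mz_m^2\bigl[s^2(b_m+b_{m-1})-\nu c\bigr]\\
&=\xi_m\bigl[b_m(z_m^2-cz_mz_{m+1})+b_{m-1}(z_m^2-cz_mz_{m-1})\bigr].
\end{align*}
Take $\ell=\lceil N/2+1/(1-|c|)\rceil$ and sum over $m>\ell$. For $\ell<m<N$ put $p=m-N/2$. The terms containing $b_m$ total
\[
b_m\bigl[(p-\tfrac12)z_m^2+(p+\tfrac12)z_{m+1}^2-2cp\,z_mz_{m+1}\bigr]\ge\tfrac12(1-|c|)\,p\,b_m(z_m^2+z_{m+1}^2),
\]
and $pb_m\gtrsim N^2$. Both $J_\ell$ and the term containing $b_\ell$ are $O(N^4(z_\ell^2+z_{\ell+1}^2))$. Hence $\sum_{m>\ell}z_m^2\lesssim N^2(z_\ell^2+z_{\ell+1}^2)$.

Let $\ell_0=\lfloor N/2\rfloor$ and $\rho^2=z_{\ell_0}^2+z_{\ell_0+1}^2$. Near the centre $b_m\asymp N^2$, so a bounded number of recurrence steps gives $|z_m|\lesssim\rho$ for $\ell_0\le m\le\ell+1$. The eigenvectors of the reflection-symmetric Jacobi matrix $T$ are alternately even and odd. It follows that $\rho\gtrsim1/N$.

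For consecutive eigenvalues $\mu,\mu'$, take $z$ even and $z'$ odd. Then
\[
b_{\ell_0}\,|z_{\ell_0+1}z'_{\ell_0}-z_{\ell_0}z'_{\ell_0+1}|=|\mu-\mu'|\,\Bigl|\sum_{m\le\ell_0}z_mz'_m\Bigr|\le|\mu-\mu'|.
\]
For even $N$ the left side is $b_{\ell_0}\rho\rho'$. For odd $N$ we have $z'_{\ell_0+1}=0$, and the equation at the centre gives $|z_{\ell_0+1}|\gtrsim\rho$. In both cases $|\mu-\mu'|\gtrsim N^2\rho\rho'\gtrsim1$.
\end{proof}

\begin{corollary}[Polynomial conditioning of the transform]\label{cor:dpss}
If $\|E\|_2\le\varepsilon$ and $N^{7/2}\varepsilon$ is below a constant depending on $W$, then each of the $N$ prolate sequences is within $O(N^{7/2}\varepsilon)$ of a unit eigenvector of $\widehat A$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:rigid} and~\ref{thm:noise} give $\widehat A=\alpha I+\gamma T+A'$, with $\|A'\|_2\lesssim N\varepsilon$ and $\Fro{A'}\le1/2$. Since $\Fro{T^\circ}\lesssim N^{5/2}$, we have $|\gamma|\gtrsim N^{-5/2}$. By Lemma~\ref{lem:spacing}, the eigenvalues of $\gamma T$ are separated by at least a constant times $N^{-5/2}$. Each eigenvector of $\gamma T$ is an approximate eigenvector of $\widehat A-\alpha I$ with residual $O(N\varepsilon)$. Weyl's inequality and the Davis--Kahan theorem~\cite{daviskahan} finish the proof.
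\end{proof}

\begin{remark}[Comparison with direct diagonalization]
For fixed $W$, the two largest eigenvalues of $R$ are exponentially close to $1$~\cite{slepian}. An exponentially small perturbation can therefore rotate the corresponding eigenvectors by $45^\circ$. Corollary~\ref{cor:dpss} shows that the pencil tolerates exponentially larger errors than diagonalization of $\widehat R$ does.
\end{remark}

\section{The Sample-Complexity Threshold}\label{sec:samples}

Let $y_1,\ldots,y_L$ be independent $\mathcal N(0,R)$ vectors, with $L\ge N$, and let $\widehat R=L^{-1}\sum_iy_iy_i^\top$. Since $R\preceq I$, the standard covariance bound \cite[Theorem~4.6.1]{vershynin} gives
\begin{equation}\label{eq:cov}
\|E\|_2\lesssim\sqrt{N/L}\qquad\text{with probability at least }1-2e^{-N}.
\end{equation}
Sampling adds a term of order $N/L$ to the squared residual of a smooth profile. The lower bound rests on the fact that the parabola is not a critical point of this term.

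For a nonzero smooth profile put $H_\beta=A_\beta^\circ/\Fro{A_\beta^\circ}$, so that $H_{\beta_0}=T_0$. Define
\[
I_1=s-\theta c,\qquad I_2=\theta(\tfrac12+c^2)-\tfrac32sc,\qquad t(\beta)=\frac{(\int\beta)^2}{\int\beta^2},
\]
\[
\Gamma(\beta)=\frac8{\pi^2}\,\frac{\theta I_2-I_1^2\,t(\beta)}{2+4c^2-4c^2\,t(\beta)} .
\]

\begin{lemma}[Sampling residual]\label{lem:floor}
Fix a nonzero smooth profile $\beta$. As $N\to\infty$ with $L\ge N$,
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] $\mathbb E\langle[E,H_\beta],M\rangle_F^2\lesssim_\beta\Fro M^2/(NL)$ for every deterministic real matrix $M$;
\item[(ii)] $(L/N)\Fro{[E,H_\beta]}^2\to\Gamma(\beta)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=H_\beta$ and note that $\|H\|_2\lesssim N^{-1/2}$. Then $[E,H]=L^{-1}\sum_iY_i$, where the matrices $Y_i=[y_iy_i^\top-R,H]$ are independent and centred. Let $\Sigma$ be their covariance operator. We have $\langle Y_1,M\rangle_F=\langle y_1y_1^\top-R,[M,H]\rangle_F$. This Gaussian quadratic form has variance at most $2\Fro{[M,H]}^2\le8\|H\|_2^2\Fro M^2$. Hence $\|\Sigma\|_2\lesssim1/N$, which proves (i).

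The identity $\Fro{[yy^\top,H]}^2=2\|y\|^2y^\top H^2y-2(y^\top Hy)^2$ and Isserlis' formula give
\[
\tr\Sigma=2\bigl(\tr R\,\tr RH^2-(\tr RH)^2\bigr)+\Fro{[R,H]}^2 .
\]
The bracket is unchanged when a multiple of $I$ is added to $H$. Summing along the three diagonals of $A_\beta$ and the five diagonals of $A_\beta^2$ gives
\[
\tr R=\frac{N\theta}\pi,\qquad \tr RA_\beta=\frac{2N}\pi I_1\!\int\!\beta+O(1),\qquad \tr RA_\beta^2=\frac{4N}\pi I_2\!\int\!\beta^2+O(1).
\]
With Lemma~\ref{lem:profile}, this shows that $\tr\Sigma/N\to\Gamma(\beta)$. The quantity in (ii) equals $\Fro{\sum_iY_i}^2/(LN)$, and its mean is $\tr\Sigma/N$.

For the variance, $\Fro{Y_1}\le2\|H\|_2(\|y_1\|^2+\sqrt N)$ gives $\mathbb E\Fro{Y_1}^4\lesssim N^2$. Also $\tr\Sigma^2\le\|\Sigma\|_2\tr\Sigma\lesssim1$. Hence
\[
\operatorname{Var}\Bigl\|\sum_iY_i\Bigr\|_F^2=L\operatorname{Var}\Fro{Y_1}^2+2L(L-1)\tr\Sigma^2\lesssim LN^2+L^2 .
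\]
After division by $(LN)^2$ this tends to zero.
\end{proof}

\begin{lemma}[A profile favoured by the noise]\label{lem:descent}
Let $\beta_h=\beta_0-h\beta_0^2$. For every $W\in(0,\frac12)$ there is $\sigma>0$ such that $\Gamma(\beta_h)\le\Gamma(\beta_0)-\sigma h$ for all sufficiently small $h>0$.
\end{lemma}

\begin{proof}
The integrals of $\beta_0$, $\beta_0^2$ and $\beta_0^3$ are $1/6$, $1/30$ and $1/140$. The derivative of $\log t(\beta_h)$ at $h=0$ is therefore $-2/5+3/7>0$. It remains to show that $\Gamma$ has negative derivative as a function of $t$. This is equivalent to the positivity of
\[
I_1^2(\tfrac12+c^2)-c^2\theta I_2=\tfrac s2\bigl[(1+2c^2)s-\theta c(2+c^2)\bigr].
\]
Positivity is clear for $c\le0$. For $c>0$ put $\tau=\tan\theta$. The claim becomes $\tau(3+\tau^2)/(3+2\tau^2)>\arctan\tau$. Both sides vanish at $0$, and the derivative of their difference is
\[
\frac{\tau^4+2\tau^6}{(3+2\tau^2)^2(1+\tau^2)}>0.\qedhere
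\]
\end{proof}

The next lemma transfers an error in the generator to the transform. Let $Z$ be the orthogonal matrix whose columns are the prolate sequences.

\begin{lemma}[A wrong profile gives a wrong basis]\label{lem:basis}
For all $C_1,\delta>0$ there is $\delta'>0$ such that the following holds for large $N$. Let $A\in\cT_0$ be a unit matrix with $\Fro{[R,A]}\le C_1N^{-3/2}$ and $\sin\angle(A,T_0)\ge\delta$. Then every orthogonal matrix $\widehat Z$ of eigenvectors of $A$, in any order and with any signs, satisfies $\Fro{\widehat Z-Z}^2\ge\delta'N$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\Fro{\widehat Z-Z}=o(\sqrt N)$. Put $A_N=\sqrt NA$. By Lemma~\ref{lem:compact} we may assume that its profiles converge to some $\beta$, and we have $\|A_N\|_2=O(1)$. Write $A_N=\widehat Z\Omega\widehat Z^\top$ with $\Omega$ diagonal, and set $D=Z\Omega Z^\top$. Then $\Fro{A_N-D}=o(\sqrt N)$, and $D$ commutes with $S=A_{\beta_0}$.

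Fix $\psi\in C_c^\infty(0,1)$. Let $B$ be antisymmetric with $B_{m,m+2}=\psi(m/N)$ and no other entries above the diagonal. Near each row where $B$ is nonzero, $S$ and $B$ agree up to $O(1/N)$ with bi-infinite banded Toeplitz matrices, and these commute. So $[S,B]$ is banded with entries $O(1/N)$, and
\[
\langle[S,A_N],B\rangle_F=\langle A_N-D,[S,B]\rangle_F=o(\sqrt N)\,O(N^{-1/2})\to0 .
\]
The left side equals
\[
2\sum_m\psi(\tfrac mN)\bigl[\beta_0(\tfrac mN)b_{m+1}-\beta_0(\tfrac{m+1}N)b_m\bigr],
\]
which tends to $2\int\psi\,(\beta_0\beta'-\beta_0'\beta)$. As $\psi$ is arbitrary, $\beta$ is a multiple of $\beta_0$. Lemma~\ref{lem:compact}(i) then gives $\sin\angle(A,T_0)\to0$, a contradiction.
\end{proof}

\begin{theorem}[The $N^4$ threshold]\label{thm:samples}
Fix $W\in(0,\frac12)$ and $K\ge1$. Let $\widehat A$ be the pencil estimate from $L=L(N)\ge N$ independent $\mathcal N(0,R)$ observations. There are $\delta,\delta'>0$, depending only on $W$ and $K$, such that the following hold with probability tending to one as $N\to\infty$.
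\begin{enumerate}[leftmargin=2.4em]
\item[(i)] $\sin\angle(\widehat A,T_0)\lesssim N^2/\sqrt L$.
\item[(ii)] If $L\le KN^4$, then $\sin\angle(\widehat A,T_0)\ge\delta$.
\item[(iii)] If $N^4/K\le L\le KN^4$, then $\Fro{\widehat Z-Z}^2\ge\delta'N$ for every orthogonal eigenvector matrix $\widehat Z$ of $\widehat A$.
\end{enumerate}
In particular, $\sin\angle(\widehat A,T_0)\to0$ in probability if and only if $L/N^4\to\infty$.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:noise} and~\eqref{eq:cov}. For (ii) we exhibit a competitor whose residual is smaller than that of every unit matrix near $\pm T_0$.

\emph{The competitor.} Let $H=H_{\beta_h}$ with $0<h\le1$. Since $A_{\beta_0}$ commutes with $R$, Lemma~\ref{lem:profile} gives $\Fro{[R,H]}^2\le C_2h^2N^{-3}$, with $C_2$ independent of $h$. Fix $h$ so small that Lemma~\ref{lem:descent} applies and $C_2Kh^2\le\sigma h/2$. Expand
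\[
\frac LN\Fro{[\widehat R,H]}^2=\frac LN\Fro{[R,H]}^2+\frac{2L}N\langle[R,H],[E,H]\rangle_F+\frac LN\Fro{[E,H]}^2 .
\]
The first term is at most $\sigma h/2$. By Lemma~\ref{lem:floor}(i), the second has second moment $O(L/N^6)=o(1)$. The third tends in probability to $\Gamma(\beta_h)\le\Gamma(\beta_0)-\sigma h$. Therefore
\begin{equation}\label{eq:competitor}
\frac LN\Fro{[\widehat R,\widehat A]}^2\le\Gamma(\beta_0)-\frac{\sigma h}2+o_P(1).
\end{equation}

\emph{Matrices near $T_0$.} Let $\Pi_R$ be the orthogonal projection onto $\{[R,A]:A\in\cT\}$, a deterministic space of dimension at most $2N$. Lemma~\ref{lem:floor}(i), summed over an orthonormal basis, gives $\mathbb E\Fro{\Pi_R[E,T_0]}^2\lesssim1/L=o(N/L)$. Suppose $A\in\cT_0$ and $\Fro{A-T_0}\le2\delta$. Then
\[
[\widehat R,A]=[R,A]+[E,T_0]+[E,A-T_0].
\]
Applying $I-\Pi_R$ removes the first term, so
\[
\Fro{[\widehat R,A]}\ge\Fro{[E,T_0]}-\Fro{\Pi_R[E,T_0]}-4\delta\|E\|_2 .
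\]
By Lemma~\ref{lem:floor}(ii) and~\eqref{eq:cov}, simultaneously for all such $A$,
\[
\sqrt{L/N}\,\Fro{[\widehat R,A]}\ge\sqrt{\Gamma(\beta_0)}-C_3\delta-o_P(1).
\]
For a small fixed $\delta$ this is incompatible with~\eqref{eq:competitor}. The same applies to $-T_0$. A unit matrix with $\sin\angle(A,T_0)<\delta$ is within $2\delta$ of one of $\pm T_0$, so (ii) follows.

In the range of (iii), Theorem~\ref{thm:noise} and~\eqref{eq:cov} give $\Fro{[R,\widehat A]}\lesssim\sqrt K\,N^{-3/2}$. Combine (ii) with Lemma~\ref{lem:basis}. The last assertion follows from (i), and from (ii) applied along a subsequence.
\end{proof}

\begin{corollary}[The $N^{-3/2}$ threshold]\label{cor:threshold}
Fix $W$ and let $\varepsilon_N>0$. The supremum of $\sin\angle(\widehat A,T_0)$ over real symmetric $\widehat R$ with $\|\widehat R-R\|_2\le\varepsilon_N$ tends to zero if and only if $N^{3/2}\varepsilon_N\to0$. The same holds if $\widehat R$ is required to be positive semidefinite.
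\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:noise}. Suppose $\varepsilon_N\ge\kappa N^{-3/2}$ along a subsequence, with $\kappa>0$. Take $L=KN^4$, where $K$ is an integer large enough that~\eqref{eq:cov} gives $\|E\|_2\le\kappa N^{-3/2}$. With probability tending to one, the sample covariance satisfies both this bound and Theorem~\ref{thm:samples}(ii).
\end{proof}

\section{Discussion}\label{sec:discussion}

For the prolate matrix, the double-commutator pencil turns an exponentially ill-conditioned eigenvector problem into a polynomially conditioned one. Its weak directions are changes in the profile of $T$. These keep the local symbol zero at the band edges, so they barely disturb the commutator. Sampling noise systematically favours one of them, and this fixes the threshold at $N^4$ observations, although the candidate space has only $2N-1$ dimensions. The threshold describes the pencil applied to the sample covariance over all tridiagonal candidates. It says nothing about a modified objective, or about the two-generator synthesis in \cite[Section~14]{thornton}.

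Three questions remain open. First, the threshold is exact for the generator but not for the transform. We prove that the basis is recovered when $\varepsilon=o(N^{-7/2})$ and that it can be lost when $\varepsilon\asymp N^{-3/2}$. Second, the exponent in Proposition~\ref{prop:wide} is proved sharp only for $w=1$, though we expect it to be sharp for every fixed $w$. Third, we have a variational formula and an explicit upper bound for $\Lambda_3(c)$, but no closed form.

\end{document}
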